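# Averaging Suffices for Efficient Monte Carlo Tree Search: A Sharp 23/27 Bound for the Mean Backup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo Tree Search (MCTS) usually scores an action by the average of all rollouts through it. The usual justification is that the search eventually follows optimal play. This justification is lost when the budget is allocated by Ranking and Selection (R&S) principles, because inferior lines keep a positive share of the rollouts. We ask whether averaging can then still select the best action. Applying an R&S rule separately at each node can make averaging wrong with probability one. We prove, however, that averaging is correct on every game tree under every allocation that is rate-optimal for the tree as a whole, although the averages need not converge to the action values. For Gaussian leaves with a common variance, averaging under such a static allocation keeps at least 23/27 of the optimal error exponent of the minimax backup. This constant is independent of depth and width, and it is best possible. Both results follow from inequalities that hold for all allocations and bound the harm of averaging by the fraction of wasted rollouts.

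*Key words*: Monte Carlo Tree Search, Mean Backup, Ranking and Selection, Large Deviations

## 1. Introduction

Monte Carlo Tree Search (MCTS) chooses an action by simulating many continuations of the current state. A node selection policy decides which continuations are simulated, and a backup rule turns their payoffs into scores. The value of an action is defined by nested maxima and minima. Yet the most common rule, the mean backup, simply averages all rollouts that passed through the action.

The mean backup suits bandit policies such as UCT (Kocsis and Szepesvári 2006). These are designed to concentrate on optimal play, so that the averages converge to the values. Concentration is an inefficient way to identify the best action, and Liu et al. (2024) therefore treat node selection as a Ranking and Selection (R&S) problem. Their policy, AOAT, aims at each node for the rate-optimal sampling ratios of Glynn and Juneja (2004), all of which are positive. It nevertheless retains the mean backup and bases the final decision on the resulting averages.

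This combination raises a question. *If rollouts are allocated so as to identify the best action as fast as possible, does their plain average still identify it, and at what cost?* One might expect a negative answer, since the bias of the averages no longer vanishes. The answer is indeed negative for AOAT, but it is positive whenever the allocation is efficient for the whole tree. Our contributions are as follows.

- We show that on binary trees AOAT computes the value of uniformly random play. Its consistency, asserted in Proposition 2 of Liu et al. (2024), therefore fails in general.
- We prove that, under every rate-optimal allocation, the leaves sampled through the best action stochastically dominate those sampled through any other action. This holds for all game trees, with Gaussian or Bernoulli payoffs.
- For Gaussian payoffs with a common variance, we find the exact worst-case price of averaging. The mean backup keeps at least 23/27 of the optimal exponent, and no larger constant is valid.
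- We extend the inequalities to arbitrary allocations. It follows that every rate-optimal adaptive policy may base its final decision on the averages.

Section 2 reviews related work. Section 3 gives the model and the results, Section 4 works out two examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Literature Review

We review the two subjects that this work connects: backup rules and rate-optimal allocations.

### 2.1. Backup Rules in MCTS

The guarantees for the mean backup that we know of proceed by showing that the averages approach the values. Examples are the analyses of UCT and its polynomial variant (Kocsis and Szepesvári 2006, Shah et al. 2022), which give polynomial error bounds. Tolpin and Shimony (2012) use a pure-exploration rule at the root but keep UCT below it. Painter et al. (2023) show that Boltzmann exploration with average returns can be inconsistent at a fixed temperature, and they obtain consistency by letting the temperature vanish.

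Methods that keep exploring below the root usually change the backup. Feldman and Domshlak (2014) obtain exponential rates by separating exploration from estimation. Li et al. (2021) mix the average with a maximum whose weight tends to one. Kaufmann and Koolen (2017) propagate confidence bounds by minimax.

James et al. (2017) give experimental evidence that uniformly random rollouts preserve the order of actions in sufficiently smooth problems. We also study order rather than value, but our condition concerns only the allocation, and the game is arbitrary.

### 2.2. Rate-Optimal Allocations

Glynn and Juneja (2004) characterize the static allocation that maximizes the exponent of the probability of false selection (PFS). Russo (2020) studies the corresponding posterior exponent. Kaufmann and Koolen (2017) formulate the analogous optimization problem for game trees.

The closest precedents of our work are two sparsity results. In depth-two games, an optimal allocation needs only the best reply to each inferior action (Kaufmann and Koolen 2017, Lemma 8). When the root value is compared with a *known* threshold, the optimal allocation has a recursive formula and samples only leaves on one side of the threshold (Nameki et al. 2026). Correctness of averaging can be read off in both cases. In deeper trees without a known threshold, the optimal allocation can mix several strategies and several thresholds, as Section 4.2 shows. We are not aware of an earlier guarantee for the mean backup in this setting.

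## 3. Methodology

We first describe the model and examine AOAT. We then define the rate and the waste of an allocation, and use them to analyze the mean backup.

### 3.1. MCTS on Game Trees

We use the fixed-tree model of Kaufmann and Koolen (2017). Each internal node of a finite tree is a MAX node or a MIN node. The root is a MAX node with actions $1,\dots,k$, where $k\ge2$. Single-player problems have only MAX nodes.

The leaves below action $a$ form the set $\mathcal L_a$. A rollout ends at a leaf $\ell$ and returns an independent payoff with mean $\mu_\ell$. Let $V_a(\mu)$ be the minimax value of action $a$. We assume that action 1 is the unique best action.

Write $J=[\mu_{\min},\mu_{\max}]$ for the interval spanned by the leaf means and $R$ for its length. Let $\delta>0$ be the smallest difference between two distinct leaf means.

After $K$ rollouts, leaf $\ell$ has been visited $N^K_\ell$ times and action $a$ has been visited $N^K_a$ times. The sampling ratios are $w^K_\ell=N^K_\ell/K$. We compare two final decisions.

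**Minimax backup:** Select the action that maximizes $V_a$ evaluated at the sample means of the leaves.

**Mean backup:** Select the action that maximizes $\bar Q^K_a$, the average payoff of all rollouts through $a$.

Each leaf has a rate function $I_\ell$, determined by its sampling distribution.

**Gaussian Assumption:** The payoffs are $\mathcal N(\mu_\ell,\sigma_\ell^2)$, and $I_\ell(\theta)=(\theta-\mu_\ell)^2/(2\sigma_\ell^2)$.

**Bernoulli Assumption:** The payoffs are $Ber(\mu_\ell)$ with $0<\mu_\ell<1$, and $I_\ell(\theta)=D_{KL}(Ber(\theta)\,\|\,Ber(\mu_\ell))$.

We begin by showing that an R&S rule applied node by node does not justify the mean backup.

**Proposition 1.** *Consider a single-player tree with Gaussian leaves and two actions at each internal node. Run AOAT (Liu et al. 2024, equations (10)–(12)) with the same known sampling variance and the same prior variance for all state-action pairs. Then, for any prior means, $\bar Q_a^K$ converges almost surely to the expected payoff of taking $a$ and then playing uniformly at random.*

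*Remark 1.* Section 4.1 gives a tree with four leaves on which AOAT consequently selects the wrong action for all large $K$. The consistency argument of Liu et al. (2024) treats the samples of a state-action pair as centered at its optimal value. Visiting every node infinitely often does not ensure this.

### 3.2. Rate and Waste of an Allocation

Fix a pure strategy of MIN below action 1, and collect the leaves that remain reachable. Let $\mathcal S_1$ be the family of sets obtained in this way. For $a\ne1$, define $\mathcal S_a$ likewise from the pure strategies of MAX below $a$. The standard solution-tree representation (Stockman 1979), which follows by induction on the tree, states that for all leaf values $\lambda$,

$$V_1(\lambda)=\min_{S\in\mathcal S_1}\max_{\ell\in S}\lambda_\ell,\qquad V_a(\lambda)=\max_{T\in\mathcal S_a}\min_{\ell\in T}\lambda_\ell\quad(a\neq1). \tag{1}$$

Thus action $a$ overtakes action 1 when, for some level $\theta$, all leaves of some $S$ fall below $\theta$ and all leaves of some $T$ rise above it. Accordingly, put

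$$d_\ell(\theta)=\begin{cases}I_\ell(\theta)\,\mathbb 1(\theta<\mu_\ell),&\ell\in\mathcal L_1,\\ I_\ell(\theta)\,\mathbb 1(\theta>\mu_\ell),&\ell\notin\mathcal L_1,\end{cases}\qquad C_S(\theta;w)=\sum_{\ell\in S}w_\ell d_\ell(\theta).$$

For nonnegative weights $w$ and $a\ne1$, define

$$\Gamma_a(w)=\min_{\theta\in J,\ S\in\mathcal S_1,\ T\in\mathcal S_a}\big\{C_S(\theta;w)+C_T(\theta;w)\big\},\qquad \Gamma(w)=\min_{a\ne1}\Gamma_a(w). \tag{2}$$

We also set $\Gamma_1=\Gamma$. These functions are continuous, concave and positively homogeneous.

An *allocation* is a vector of nonnegative weights that sum to one. Let $\Gamma^*$ be the maximum of $\Gamma$ over allocations, and call any maximizer *rate-optimal*. By (1), $\Gamma(w)>0$ when all weights are positive, so $\Gamma^*>0$. The next proposition records the standard meaning of $\Gamma$, following Glynn and Juneja (2004) and Russo (2020).

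**Proposition 2.** *(i) For deterministic counts $N_\ell^K\ge1$ with $w^K\to w$, the PFS of the minimax backup is $\exp(-K\Gamma(w)+o(K))$.*

*(ii) Under the Gaussian assumption with independent Gaussian priors on the leaf means, let $\Pi_K$ be the posterior probability that action 1 is not the best. Under any policy, $\Pi_K=\exp(-K\Gamma(w^K)+o(K))$ almost surely.*

From now on, let $w$ be an allocation with $\Gamma(w)>0$, and put $W_a=\sum_{\ell\in\mathcal L_a}w_\ell$. Taking $\theta=\mu_{\min}$ or $\theta=\mu_{\max}$ in (2) shows that, for every $a$,

$$W_a\ge\Gamma(w)\Big/\max_{\ell,\,\theta\in J}I_\ell(\theta)>0. \tag{3}$$

For nonnegative weights $v$ on $\mathcal L_a$, let $|v|$ be their sum. Let $(v,w_{-a})$ denote $w$ with its weights on $\mathcal L_a$ replaced by $v$. The *waste* below action $a$ is

$$\eta_a(w)=1-\frac{1}{W_a}\min\big\{|v|:\ \Gamma_a(v,w_{-a})\ge\Gamma_a(w)\big\}. \tag{4}$$

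This is the fraction of the rollouts through $a$ that could be saved by redistributing them, without lowering the rate. We call $w$ *waste-free* if $\eta_a(w)=0$ for all $a$.

**Proposition 3.** *(i) For every action $a$, $W_a\eta_a(w)\le1-\Gamma(w)/\Gamma^*$. In particular, every rate-optimal allocation is waste-free.*

*(ii) Under the Gaussian assumption, any positive root ratios $(W_1,\dots,W_k)$ summing to one are attained by some waste-free allocation.*

*Remark 2.* By (ii), being waste-free does not restrict how the budget is divided at the root. That division could, for example, be prescribed by a policy network.

### 3.3. Correctness of the Mean Backup

Let $X_a$ be the mean of a random leaf of $\mathcal L_a$, drawn with probabilities $w_\ell/W_a$. When the sampling ratios converge to $w$, the average $\bar Q_a^K$ converges to $m_a(w)=\mathbb E[X_a]$. This limit generally differs from $V_a(\mu)$.

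**Proposition 4.** *Let $a\neq1$ and $\eta=\max\{\eta_1(w),\eta_a(w)\}$. Then*

$$\Pr\{X_1>z\}\ \ge\ \Pr\{X_a\ge z\}-\eta\qquad\text{for all }z\in J, \tag{5}$$

*and*

$$m_1(w)-m_a(w)\ \ge\ (1-\eta)\,\delta-\eta R. \tag{6}$$

*In particular, under every waste-free allocation, $X_1$ strictly stochastically dominates $X_a$, and $m_1(w)>m_a(w)$.*

The proof is an exchange argument. At any level $z$, the sampled leaves of action 1 above $z$ and those of action $a$ below $z$ must together supply the rate $\Gamma_a(w)$. If either group supplied a larger fraction of this rate than its share of its own action's rollouts, we could scale that group up, discard the action's other leaves, and save budget.

*Remark 3.* The proof uses only that $I_\ell$ is continuous, vanishes at $\mu_\ell$, and increases away from it. It therefore also covers the reversed divergence $D_{KL}(Ber(\mu_\ell)\|Ber(\theta))$ in the fixed-confidence problem of Kaufmann and Koolen (2017).

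### 3.4. The Price of the Mean Backup

A small margin could make averaging correct in the limit but far less reliable than minimax. We now bound this loss under the Gaussian assumption.

For deterministic counts with $w^K\to w$, the difference $\bar Q_1^K-\bar Q_a^K$ is Gaussian. The PFS of the mean backup therefore has exponent

$$\Gamma^{\rm mean}(w)=\min_{a\ne1}\frac{(m_1(w)-m_a(w))_+^2}{2\,(s_1^2/W_1+s_a^2/W_a)},\qquad s_a^2=\frac1{W_a}\sum_{\ell\in\mathcal L_a}w_\ell\sigma_\ell^2. \tag{7}$$

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest $\sigma_\ell$. The following is our main result.

**Proposition 5.** *Under the Gaussian assumption, let $a\ne1$ and $\eta=\max\{\eta_1(w),\eta_a(w)\}$. Then*

$$m_1(w)-m_a(w)\ \ge\ (1-\eta)\sqrt{\frac{23}{27}\cdot2\sigma_{\min}^2\,\Gamma_a(w)\Big(\frac1{W_1}+\frac1{W_a}\Big)}\ -\ \eta R. \tag{8}$$

*Hence every waste-free allocation satisfies $\Gamma^{\rm mean}(w)\ge\frac{23}{27}(\sigma_{\min}/\sigma_{\max})^2\,\Gamma(w)$. With a common variance, every rate-optimal allocation on every game tree satisfies*

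$$\Gamma^{\rm mean}(w)\ \ge\ \tfrac{23}{27}\,\Gamma^*.$$

*Remark 4.* With a common variance, enlarging the budget by the factor $27/23\approx1.17$ thus compensates for averaging. The bound also has a finite-budget form. If $w$ is waste-free and the counts $Kw_\ell$ are integers, then (8) and a union bound give, for the mean backup,

$$\mathrm{PFS}\le(k-1)\,\Phi\Big(-\sqrt{\tfrac{46}{27}K\,\Gamma(w)}\Big),$$

where $\Phi$ is the standard normal distribution function. The prefactor involves only the number of root actions.

**Proposition 6.** *Suppose that the leaves are Gaussian with a common variance.*

*(i) The infimum of $\Gamma^{\rm mean}(w)/\Gamma^*$ over all game trees and their rate-optimal allocations equals $23/27$. It is approached on trees with three root actions and a unique rate-optimal allocation.*

*(ii) In single-player trees of any depth, and in depth-two MAX–MIN trees, every waste-free allocation satisfies $\Gamma^{\rm mean}(w)\ge\Gamma(w)$.*

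### 3.5. Adaptive Node Selection Policies

Call a policy *rate-optimal* if $\Gamma(w^K)\to\Gamma^*$ almost surely. Its sampling ratios need not converge. In the Gaussian case, Proposition 2(ii) shows that these are exactly the policies for which $\Pi_K$ decays with the best possible exponent.

**Proposition 7.** *Under any rate-optimal policy, almost surely,*

$$\liminf_{K\to\infty}\,(\bar Q_1^K-\bar Q_a^K)\ge\delta\qquad\text{for all }a\ne1.$$

*Thus the mean backup selects the best action for all large $K$. For Gaussian leaves with common variance $\sigma^2$, we also have, almost surely,*

$$\liminf_{K\to\infty}\ \frac1K\min_{a\neq1}\frac{(\bar Q_1^K-\bar Q_a^K)^2}{2\sigma^2(1/N_1^K+1/N_a^K)}\ \ge\ \frac{23}{27}\,\Gamma^*. \tag{9}$$

In the Gaussian case, the action selected by averaging therefore has posterior PFS $\exp(-K\Gamma^*+o(K))$. Shrinking the averages toward fixed prior means from a value network changes them by $O(1/K)$ and does not affect these conclusions.

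*Remark 5.* Rate-optimal policies exist by the standard plug-in construction (cf. Garivier and Kaufmann 2016, Degenne and Koolen 2019). At rollout $n$, choose a uniform leaf with probability $n^{-1/2}$. Otherwise, draw a leaf from an allocation $\hat w^n$ that is rate-optimal for the current sample means, taking $\hat w^n$ arbitrary when this is undefined. The sample means converge, so $\Gamma(\hat w^n)\to\Gamma^*$ by continuity. The martingale law of large numbers gives $w^K-K^{-1}\sum_{n\le K}\hat w^n\to0$, and concavity then gives $\Gamma(w^K)\to\Gamma^*$.

*Remark 6.* The frequentist exponents of Section 3.4 concern static allocations, as in Glynn and Juneja (2004). We do not claim them for adaptive policies. Even at depth one, tracking the optimal ratios does not ensure the static exponent (Li and Wan 2026).

## 4. Examples on Two Game Trees

This section illustrates the results with exact calculations. All leaves are Gaussian with variance $1/2$, so that $I_\ell(\theta)=(\theta-\mu_\ell)^2$.

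### 4.1. A Tree on Which AOAT Fails

Action 1 leads to a MAX node with leaf means $(1,0)$. Action 2 leads to a MAX node with leaf means $(0.6,0.6)$. The leaf with mean 0 contributes nothing to (2), and the other three form a classical R&S problem. Table 1 compares the two resulting allocations.

**Table 1. Limiting behavior on the four-leaf tree.**

| Allocation | Leaf ratios | $\Gamma(w)/\Gamma^*$ | $\eta_1$ | $(m_1,m_2)$ |
|---|---|---|---|---|
| AOAT | $(1,1,1,1)/4$ | $(1+\sqrt2)^2/8\approx0.73$ | $1/2$ | $(0.5,\ 0.6)$ |
| Rate-optimal | $(\sqrt2,0,1,1)/(2+\sqrt2)$ | $1$ | $0$ | $(1,\ 0.6)$ |

AOAT collects enough information to identify action 1, but its wasted rollouts reverse the order of the averages. By Proposition 1, the failure persists under small changes of the leaf means.

Under the rate-optimal allocation, $W_1<W_2$. Proposition 4 therefore has no counterpart for the other common final rule, which selects the most visited action.

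### 4.2. Trees on Which 23/27 Is Approached

For an integer $n\ge2$, let $M=36n^4$, and define $\varepsilon>0$ by

$$36/\varepsilon^2+16/529=M. \tag{10}$$

Then $n\varepsilon<1$ and $n\varepsilon\to0$. The root has three actions.

- Action 1 leads to a MAX node with two MIN children. The first has $M$ *high* leaves of mean 27. The second has $n^2$ *low* leaves of mean $21+n\varepsilon$.
- Action 2 leads to a leaf of mean $21-\varepsilon$.
- Action 3 leads to a leaf of mean 0.

Forced moves can be inserted if the players are required to alternate.

Action 1 has value 27. As $n\to\infty$, however, the rate-optimal allocation sends two thirds of its rollouts to the low leaves. They are few, and so they give cheap evidence against action 2. The average $m_1$ therefore tends to 23. The comparison with action 3 is budgeted for a gap of $\sqrt{621}$, so averaging retains the fraction $23^2/621=23/27$ of the exponent. The proof of Proposition 6 verifies these statements.

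## 5. Conclusion and Future Work

The mean backup can select the best action without estimating any value correctly. It suffices that the search waste no rollouts, which holds for every rate-optimal allocation and can fail for R&S rules applied node by node. For Gaussian leaves with a common variance, the worst-case loss from averaging is exactly $4/27$ of the optimal exponent.

We have not determined the best constant for unequal variances, or whether a universal constant exists for Bernoulli payoffs. Trees with chance nodes, and trees that keep growing during the search, also remain to be studied.

## Appendix A. Proof of Propositions

Throughout, the payoffs of each leaf are read in order from an i.i.d. sequence drawn in advance.

### Proof of Proposition 1

Let $\tau_n=(1/\sigma_0^2+n/\sigma^2)^{-1}$ be AOAT's posterior variance after $n$ visits. Consider a node whose two actions have been visited $n$ and $n'$ times, and whose posterior means differ by $\Delta$. AOAT gives the two actions the scores

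$$\frac{\Delta^2}{\tau_{n+1}+\tau_{n'}}\qquad\text{and}\qquad\frac{\Delta^2}{\tau_n+\tau_{n'+1}},$$

and takes the action with the larger score.

For each fixed nonzero vector of leaf counts below the node, $\Delta$ is a nondegenerate Gaussian variable. There are countably many such vectors. Hence, almost surely, $\Delta\ne0$ at all times after the first rollout through the node.

Since $\tau_n-\tau_{n+1}$ is strictly decreasing, AOAT takes the less visited action whenever $n\ne n'$. The two counts thus never differ by more than one. A leaf at depth $j$ has limiting ratio $2^{-j}$, and the law of large numbers completes the proof. □

### Proof of Proposition 2

Let $\lambda$ be the vector of sample means in (i), and a draw from the posterior in (ii). Its coordinates are independent. Let $E_\ell(\theta)$ be the event $\{\lambda_\ell\le\theta\}$ for $\ell\in\mathcal L_1$, and $\{\lambda_\ell\ge\theta\}$ otherwise. For $\theta\in J$,

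$$-\log\Pr\{E_\ell(\theta)\}=N_\ell^Kd_\ell(\theta)+o(K).$$

In (i), this is Cramér's theorem. In (ii), it holds almost surely and uniformly on $J$. To see this, use $-\log\Phi(-z)=z_+^2/2+O(\log(2+z_+))$, and note that either $N_\ell^K$ stays bounded or the posterior mean tends to $\mu_\ell$.

By (1), the event $\bigcap_{\ell\in S\cup T}E_\ell(\theta)$ implies $V_1(\lambda)\le V_a(\lambda)$. The same estimates hold when the events $E_\ell$ are defined with strict inequalities, so ties do not matter. Taking a minimizer in (2) gives the lower bound on the probability.

For the upper bound, fix a grid $\mu_{\min}=\theta_0<\dots<\theta_p=\mu_{\max}$. If $V_1(\lambda)\le V_a(\lambda)$, then $\max_S\lambda\le\min_T\lambda$ for some $S$ and $T$. One of the following must then hold:

- $\max_S\lambda\le\theta_0$;
- $\min_T\lambda\ge\theta_p$;
- $\max_S\lambda\le\theta_{i+1}$ and $\min_T\lambda\ge\theta_i$ for some $i$.

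The exponents of these events, evaluated at $w^K$, are $C_S(\theta_0)$, $C_T(\theta_p)$ and $C_S(\theta_{i+1})+C_T(\theta_i)$. We have $C_T(\theta_0)=C_S(\theta_p)=0$, and the $d_\ell$ are uniformly continuous. Each exponent is therefore at least $\Gamma(w^K)$ minus a quantity that vanishes with the mesh. A finite union bound, followed by refinement of the grid, completes the proof. □

### Proof of Proposition 3

(i) Let $v$ attain the minimum in (4). The vector $(v,w_{-a})$ has total weight $1-W_a\eta_a$ and rate at least $\Gamma(w)$. By homogeneity, $\Gamma(w)\le(1-W_a\eta_a)\Gamma^*$.

(ii) Maximize $\Gamma$ subject to the given root ratios. Then, for each $a\neq1$, replace the weights on $\mathcal L_a$ by weights of the same total that maximize $\Gamma_a$. The resulting $w$ still maximizes $\Gamma$ subject to the root ratios. Thus, for every action $b$, its weights on $\mathcal L_b$ maximize $\Gamma_b$ given their total and the other weights.

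Suppose that $\eta_b>0$. Take $v$ attaining the minimum in (4), and put $v'=v/(1-\eta_b)$, so that $|v'|=W_b$. Choose a minimizer in the definition of $\Gamma_b(v',w_{-b})$.

The corresponding function $C_S+C_T$ is differentiable on $\mathbb R$, and its minimum over $J$ is its minimum over $\mathbb R$. Its derivative therefore vanishes at the minimizer. Each of $C_S$ and $C_T$ vanishes exactly where its derivative does. Their sum is positive, so both are positive at the minimizer.

Replacing $v'$ by $v$ thus strictly lowers this sum. Hence $\Gamma_b(v',w_{-b})>\Gamma_b(v,w_{-b})\ge\Gamma_b(w)$, contradicting maximality. □

### Proof of Proposition 4

We use the following observation here and in the next proof.

**Lemma 1.** *Let $b$ be an action and $\gamma\ge\Gamma_b(w)$. Suppose that nonnegative weights $v$ on $\mathcal L_b$ satisfy*

$$C_S(\theta;v)\ge\min\{C_S(\theta;w),\gamma\}\qquad\text{for all }S\in\mathcal S_b,\ \theta\in J.$$

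*Then $|v|\ge(1-\eta_b)W_b$.*

*Proof.* After the replacement, each sum in the definition of $\Gamma_b$ either has not decreased or is at least $\gamma$. Thus $v$ is feasible in (4). □

Fix $a\neq1$ and $z\in J$. Let $\gamma=\Gamma_a(w)$, so that $\gamma\ge\Gamma_1(w)$ as well. Put

$$f=\min\Big\{1,\ \min_{S\in\mathcal S_1}\frac{C_S(z;w)}{\gamma}\Big\},\qquad g=\min\Big\{1,\ \min_{T\in\mathcal S_a}\frac{C_T(z;w)}{\gamma}\Big\}.$$

By (2), $f+g\ge1$.

Suppose that $f>0$, and define $v_\ell=w_\ell\mathbb 1(\mu_\ell>z)/f$ on $\mathcal L_1$. For $\theta\ge z$, the discarded leaves have $d_\ell(\theta)=0$, so

$$C_S(\theta;v)=C_S(\theta;w)/f\ge C_S(\theta;w).$$

For $\theta<z$, monotonicity gives

$$C_S(\theta;v)\ge C_S(z;v)=C_S(z;w)/f\ge\gamma.$$

Since $|v|=W_1\Pr\{X_1>z\}/f$, Lemma 1 yields $\Pr\{X_1>z\}\ge(1-\eta)f$. This is also true when $f=0$.

The same argument on $\mathcal L_a$, with $v_\ell=w_\ell\mathbb 1(\mu_\ell<z)/g$, gives $\Pr\{X_a<z\}\ge(1-\eta)g$. Adding the two bounds proves (5).

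Let $z_1<\dots<z_p$ be the distinct leaf means. By (5),

$$\begin{aligned}m_1-m_a&=\sum_{i<p}(z_{i+1}-z_i)\big(\Pr\{X_1>z_i\}-\Pr\{X_a>z_i\}\big)\\&\ge\sum_{i<p}(z_{i+1}-z_i)\big(\Pr\{X_a=z_i\}-\eta\big)\\&\ge\delta\,\big(1-\Pr\{X_a=z_p\}\big)-\eta R.\end{aligned}$$

Finally, (5) at $z=z_p$ gives $\Pr\{X_a=z_p\}\le\eta$. This proves (6). □

### Proof of Proposition 5

We first prove an inequality for one pair of sets $(S,T)$. We then transfer it to the whole tree by reweighting the leaves. Set

$$\kappa=\sqrt{23/27},\qquad c=2/\sqrt{27}=\max_{0\le y\le1}y(1-y^2).$$

Then $c^2+\kappa^2=1$ and $2c\le\kappa$.

We use Chebyshev's association inequality in the following form. A weighted mean of real numbers does not decrease when the weights are multiplied by a nonnegative nondecreasing function of those numbers.

**Lemma 2.** *Let $(x_i)$ and $(y_j)$ be finite nonempty families of reals. Give them positive weights $u_i$ and $u'_j$, with totals $U$ and $U'$. Put*

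$$F(t)=\sum_iu_i(x_i-t)_+^2,\qquad G(t)=\sum_ju'_j(t-y_j)_+^2,$$

*and suppose that $F+G\ge1$ on $\mathbb R$. Define $\theta$ and $\theta'$ by $F(\theta)=G(\theta')=1$, and let*

$$h=\sum_iu_i(x_i-\theta)_+^2\,x_i,\qquad h'=\sum_ju'_j(\theta'-y_j)_+^2\,y_j.$$

*Then $h-h'\ge\kappa\sqrt{1/U+1/U'}$.*

*Proof.* The function $F+G$ is differentiable and tends to infinity in both directions. Let $t$ minimize it, and put $A=F(t)$ and $B=G(t)$. Stationarity gives

$$g:=\sum_iu_i(x_i-t)_+=\sum_ju'_j(t-y_j)_+.$$

Since $A+B\ge1$, we have $g>0$, and hence $A,B>0$. Define

$$\alpha=\frac{\sqrt A}{g},\quad\beta=\frac{\sqrt B}{g},\quad\bar x=t+\frac Ag,\quad\bar y=t-\frac Bg,\quad r=\frac1{U\alpha^2},\quad r'=\frac1{U'\beta^2}.$$

By the Cauchy–Schwarz inequality, $r,r'\in(0,1]$. Also,

$$\bar x-\bar y=\frac{A+B}{g}\ge\frac{\sqrt{A+B}}{g}=\sqrt{\alpha^2+\beta^2}. \tag{11}$$

*Step 1.* We show that

$$\bar x-h\le c\,\alpha(1-r),\qquad h'-\bar y\le c\,\beta(1-r'). \tag{12}$$

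By reflection, it suffices to prove the first inequality.

Suppose first that $t\le\theta$. The numbers $\bar x$ and $h$ are the means of the $x_i$ under the weights $u_i(x_i-t)_+$ and $u_i(x_i-\theta)_+^2$, respectively. The ratio $(x-\theta)_+^2/(x-t)$ is nondecreasing for $x>t$. Hence $h\ge\bar x$, which is enough.

Now suppose that $t>\theta$. Place mass $u_i$ at each $x_i>\theta$. About the point $\theta$, this measure has second moment 1 and third moment $h-\theta$. Its mass $U_+$ above $t$ satisfies $U_+\ge g^2/A=\alpha^{-2}$, by Cauchy–Schwarz.

Replace the part above $t$ by mass $\alpha^{-2}$ at $\bar x$ and mass $U_+-\alpha^{-2}$ at $t$. The moments of this part about $t$, of orders 0, 1 and 2, remain $U_+$, $g$ and $A$. Its third moment about $t$ becomes $A^2/g$, which is at most $\sum_iu_i(x_i-t)_+^3$, again by Cauchy–Schwarz. About $\theta$, the new measure therefore has second moment 1 and third moment at most $h-\theta$.

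Put $D=\bar x-\theta$. Apart from the atom at $\bar x$, the new measure lies in $(\theta,t]$. This remainder has mass $U_0\le U-\alpha^{-2}$, and its second moment about $\theta$ is $q=1-D^2/\alpha^2$. The atom at $\bar x$ contributes $D^3/\alpha^2=(1-q)D$ to the third moment.

If $U_0=0$, then $q=0$ and $h\ge\bar x$. Otherwise, put $e=\sqrt{q/U_0}$, so that $0<e\le t-\theta<D$. By Jensen's inequality, the remainder has third moment at least $U_0e^3=qe$. Hence $h-\theta\ge(1-q)D+qe$, that is,

$$\bar x-h\le q(D-e).$$

Let $y=(D-e)/\alpha$, which lies in $(0,1)$. Using $q=U_0e^2$ and $1+U_0\alpha^2\le1/r$, we obtain

$$q=\frac{U_0\alpha^2}{1+U_0\alpha^2}\Big(q+\frac{e^2}{\alpha^2}\Big)\le(1-r)\Big(1-\frac{D^2-e^2}{\alpha^2}\Big)\le(1-r)(1-y^2).$$

Therefore $\bar x-h\le\alpha(1-r)\,y(1-y^2)\le c\,\alpha(1-r)$, which proves (12).

*Step 2.* Put

$$E=\alpha(1-r)+\beta(1-r'),\qquad\rho=\sqrt{r\alpha^2+r'\beta^2}=\sqrt{1/U+1/U'}.$$

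By (11) and (12), $h-h'\ge\sqrt{\alpha^2+\beta^2}-cE$. It remains to prove

$$cE+\kappa\rho\le\sqrt{\alpha^2+\beta^2}. \tag{13}$$

By symmetry, assume that $\alpha\le\beta$.

Suppose that $\rho\ge\beta$. Then

$$P:=\alpha^2(1-r)+\beta^2(1-r')=\alpha^2+\beta^2-\rho^2\le\alpha^2.$$

Thus $E\le P/\alpha\le\sqrt P$. Since $c^2+\kappa^2=1$, Cauchy–Schwarz gives $cE+\kappa\rho\le\sqrt{P+\rho^2}$, which is (13).

Suppose instead that $\rho<\beta$. Since $r\alpha+r'\beta\ge\rho^2/\beta$,

$$E\le\alpha+\beta-\rho^2/\beta\le\alpha+2(\beta-\rho).$$

Using $2c\le\kappa$, we get $cE+\kappa\rho\le c\alpha+\kappa\beta\le\sqrt{\alpha^2+\beta^2}$. This proves (13) and the lemma. □

We now prove (8). Let $\gamma=\Gamma_a(w)$ and $u_\ell=w_\ell/(2\sigma_\ell^2\gamma)$. For $S\in\mathcal S_1$ and $T\in\mathcal S_a$, the functions $F=C_S(\cdot\,;w)/\gamma$ and $G=C_T(\cdot\,;w)/\gamma$ have the form in Lemma 2, after leaves of weight zero are omitted.

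We have $F+G\ge1$ on $J$, and hence on $\mathbb R$ by monotonicity outside $J$. Evaluating at the endpoints of $J$ shows that both $S$ and $T$ carry positive weight. Their totals satisfy $U\le W_1/(2\sigma_{\min}^2\gamma)$ and $U'\le W_a/(2\sigma_{\min}^2\gamma)$.

The numbers $\theta$ and $h$ of Lemma 2 depend only on $S$, and we write them as $\theta_S$ and $h_S$. Likewise, $h'=h'_T$ depends only on $T$. Put $H_1=\min_Sh_S$ and $H_a=\max_Th'_T$. Both are weighted means of leaf means, so both lie in $J$. Lemma 2 gives

$$H_1-H_a\ge\kappa\sqrt{2\sigma_{\min}^2\gamma\,(1/W_1+1/W_a)}>0. \tag{14}$$

In particular, $H_1>\mu_{\min}$ and $H_a<\mu_{\max}$. Define nonnegative weights on $\mathcal L_1$ by

$$v_\ell=w_\ell\,\frac{\mu_\ell-\mu_{\min}}{H_1-\mu_{\min}}.$$

We check the hypothesis of Lemma 1. Fix $S$, and let $\theta\ge\theta_S$ with $C_S(\theta;w)>0$. The ratio $(x-\theta)_+^2/(x-\theta_S)^2$ is nondecreasing for $x>\theta_S$. The mean of $(\mu_\ell)_{\ell\in S}$ under the weights $w_\ell d_\ell(\theta)$ is therefore at least $h_S\ge H_1$. This says that $C_S(\theta;v)\ge C_S(\theta;w)$, an inequality that is trivial when $C_S(\theta;w)=0$. For $\theta<\theta_S$,

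$$C_S(\theta;v)\ge C_S(\theta_S;v)\ge C_S(\theta_S;w)=\gamma.$$

Lemma 1 thus applies. Since $|v|=W_1(m_1-\mu_{\min})/(H_1-\mu_{\min})$, it gives

$$m_1-\mu_{\min}\ge(1-\eta)(H_1-\mu_{\min}).$$

The reflected argument on $\mathcal L_a$, with $v_\ell=w_\ell(\mu_{\max}-\mu_\ell)/(\mu_{\max}-H_a)$, gives

$$\mu_{\max}-m_a\ge(1-\eta)(\mu_{\max}-H_a).$$

Adding these yields $m_1-m_a\ge(1-\eta)(H_1-H_a)-\eta R$. Together with (14), this proves (8). The remaining statements follow from (7), because $s_a\le\sigma_{\max}$ and $\Gamma_a\ge\Gamma$. □

### Proof of Proposition 6

(i) The lower bound is Proposition 5. For the upper bound, consider the tree of Section 4.2. Each $S\in\mathcal S_1$ consists of one high leaf $i$ and one low leaf $j$. For nonnegative weights $u$, write $u_i^{\rm H}$ and $u_j^{\rm L}$ for the weights of these leaves, and $u_2,u_3$ for those of actions 2 and 3.

The costs in (2) against action 2 at $\theta=21$, and against action 3 at $\theta=23$, are

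$$A_{ij}=36u^{\rm H}_i+n^2\varepsilon^2u^{\rm L}_j+\varepsilon^2u_2,\qquad B_i=16u^{\rm H}_i+529u_3.$$

Let $\bar A$ and $\bar B$ be their averages over the indices. By (10),

$$\bar A/\varepsilon^2+\bar B/529=|u|. \tag{15}$$

Thus $\Gamma(u)\ge1$ implies $|u|\ge Z:=\varepsilon^{-2}+1/529$.

Equality forces $A_{ij}=B_i=1$ for all $i,j$. The levels 21 and 23 then minimize the corresponding costs. They are interior to $J=[0,27]$, so stationarity gives

$$6u_i^{\rm H}+n\varepsilon u_j^{\rm L}=\varepsilon u_2,\qquad4u_i^{\rm H}=23u_3.$$

These equations have the unique solution

$$u_i^{\rm H}=\frac1{108},\qquad u_3=\frac1{621},\qquad u_j^{\rm L}=\frac{2/3-\varepsilon/18}{n(n+1)\varepsilon^2},\qquad u_2=\frac1{18\varepsilon}+nu_j^{\rm L},$$

and all its entries are positive.

Conversely, the costs are convex in $\theta$, so this solution has $\Gamma(u)=1$. By (15), it has $|u|=Z$. Hence $\Gamma^*=1/Z$, and $w=u/Z$ is the unique rate-optimal allocation.

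As $n\to\infty$, we have $\varepsilon^2Mu_i^{\rm H}\to1/3$ and $\varepsilon^2n^2u_j^{\rm L}\to2/3$. Therefore $ZW_1\to\infty$ and $m_1\to\frac13\cdot27+\frac23\cdot21=23$. Since $m_3=0$, formula (7) gives

$$\frac{\Gamma^{\rm mean}(w)}{\Gamma^*}\le\frac{m_1^2}{1/(ZW_1)+621}\longrightarrow\frac{529}{621}=\frac{23}{27}.$$

(ii) In a single-player tree, $\mathcal S_1=\{\mathcal L_1\}$, and each other $\mathcal S_a$ consists of the singletons of $\mathcal L_a$. Put $x=V_1(\mu)$.

Suppose that some $\ell\in\mathcal L_1$ has $\mu_\ell<x$ and $w_\ell>0$. Remove this weight, and add the strictly smaller weight

$$w_\ell\Big(\frac{\mu_\ell-\mu_{\min}}{x-\mu_{\min}}\Big)^2$$

to a leaf of $\mathcal L_1$ with mean $x$. This does not lower $C_{\mathcal L_1}$ anywhere on $J$, so $\eta_1>0$. A waste-free allocation therefore puts all of $W_1$ on leaves of mean $x$, and $m_1=x$.

For each $\ell\in\mathcal L_a$ with $a\neq1$, we have $\mu_\ell<x$, and $\Gamma(w)>0$ forces $w_\ell>0$. Minimizing over $\theta$ in (2) gives

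$$(x-\mu_\ell)^2\ge2\sigma^2\Gamma(w)\Big(\frac1{W_1}+\frac1{w_\ell}\Big)\ge2\sigma^2\Gamma(w)\Big(\frac1{W_1}+\frac1{W_a}\Big).$$

Taking square roots and averaging over $\ell$ with weights $w_\ell/W_a$ proves $\Gamma^{\rm mean}(w)\ge\Gamma(w)$.

In a depth-two MAX–MIN tree, $\mathcal S_1$ consists of singletons and $\mathcal S_a=\{\mathcal L_a\}$ for $a\ne1$. The reflected argument shows that $W_a$ is carried by the lowest leaves of $\mathcal L_a$. Averaging the pairwise bounds over $\mathcal L_1$ gives the same conclusion. □

### Proof of Proposition 7

Work on the event that $\Gamma(w^K)\to\Gamma^*$ and that the law of large numbers holds at every leaf. By (3), each $N_a^K/K$ is eventually bounded away from zero. Proposition 3(i) then gives $\eta_a(w^K)\to0$ for every $a$.

At each leaf, the sum of the centered payoffs observed by time $K$ is $o(K)$, whether or not the leaf is visited infinitely often. Hence $\bar Q_a^K-m_a(w^K)\to0$.

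Applying (6) to $w^K$ proves the first statement. Applying (8) to $w^K$, and using $\Gamma_a(w^K)\ge\Gamma(w^K)\to\Gamma^*$, proves (9). □
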